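# Memory requirements of the statistical SVM in universal detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *statistical support vector machine* (SSVM) of Huang, Unnikrishnan, Meyn, Veeravalli and Surana gives a universal detector that attains the error exponents of the best linear detector on $d$ features, without knowing the alternative. It stores $d$ running sums, which for integer features take order $n^d$ values after $n$ observations. We ask how much of this memory is needed.

The observations are i.i.d. on a finite alphabet, and are read once by a finite-state machine with a clock. Under *every* alternative, the machine must miss no more often than the universal detector with a fixed, non-trivial threshold $\eta$. Its false-alarm probability must be at most $e^{-n\eta+R}$, where $C\log n\le R\le cn$. For $d\ge2$ non-degenerate features we prove the following:

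(i) Every such machine, randomized or not, has at least $n(n/R)^{d-3/2}$ states, up to a power of $\log(n/R)$.

(ii) For integer-valued features and all but finitely many thresholds, a deterministic machine attains this bound up to such a power. For $R$ of order $\log n$ the answer is therefore $n^{d-1/2}$, up to logarithmic factors.

(iii) Deterministic machines with $S_n$ states can match the error exponents of the universal detector, for all alternatives, if and only if $S_n/n\to\infty$.

Hoeffding's test on $N\ge3$ letters is the case $d=N-1$.

## I. INTRODUCTION

Suppose that $Z_1,\dots,Z_n$ are i.i.d. on a finite set $\mathsf Z$, and that we must decide whether their marginal is a known distribution $\pi^0$. In the SSVM framework of [1], the data enter through features $\psi:\mathsf Z\to\mathbb R^d$. If the alternative $\pi^1$ is known, the detector compares one linear combination of the features, summed over time, with a threshold. If it is unknown, the detector compares the *mismatched divergence* with a threshold $\eta$. Prop. 3.1 of [1] shows that the second detector attains the optimal error exponents of the first. The theory is developed further in [2], and includes Hoeffding's test [3].

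Universality thus costs nothing in error exponents. It does appear to cost memory, since one running sum is replaced by $d$. There is reason to think that this cannot be avoided: Wang [10] proved that deterministic approximation of $d$ counts, even with error a small multiple of $n$, requires order $n^d$ states.

A detector need not approximate the sums, however. It is allowed to raise an alarm on inputs that change character over time, provided that these are rare under $\pi^0$. The goal of this paper is to determine how much memory this freedom saves. Let $S^*(n,R)$ be the least number of states of a machine that detects every alternative at least as well as the universal detector, with false-alarm probability at most $e^{-n\eta+R}$. For $d\ge2$ non-degenerate integer features, all but finitely many non-trivial thresholds, and $C\log n\le R\le cn$, we obtain

$$S^*(n,R)=n\Big(\frac nR\Big)^{d-3/2}\Big(\log\frac nR\Big)^{O(1)}.\tag{1}$$

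The lower bound holds for real features and every non-trivial threshold. Under the assumptions of (1) we can draw three conclusions:

(i) The detector of [1] has $R=O(\log n)$. In this regime its number of states can be reduced by a factor $\sqrt n$ and no further, up to logarithms.

(ii) If a loss $\varepsilon$ in the false-alarm exponent is acceptable, the number of states is linear in $n$. The dimension enters through the factor $\varepsilon^{-(d-3/2)}$.

(iii) A single linear detector needs only $O(n^2/R)$ states in any dimension. For $d\ge3$, universality therefore has a polynomial price in $n/R$.

Testing with finite memory goes back to Cover [4] and Hellman and Cover [5]. See the survey [6], and [7] for a recent adversarial formulation. Much of that work fixes the number of states and lets $n\to\infty$, while the streaming lower bounds of [8] concern constant error probability. We know of no earlier determination of the memory needed by a universal test when both errors decay exponentially.

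Our lower bound labels each state by the extreme sums that can reach it, an idea used for approximate counting in [9], [10]. We combine it with a controlled input and an entropy inequality for confined random walks. Our detector forgets old data gradually, as do the finite-memory predictors of [11]. Its analysis sums over segmentations of the input, as in coding for piecewise stationary sources [12].

## II. HYPOTHESIS TESTING WITH FINITE MEMORY

### A. Notation and essentials

Let $N=|\mathsf Z|$, and let $\pi^0$ have full support. We write $\mu(f)$ for the mean of $f$ under $\mu$. For $r\in\mathbb R^d$ denote

$$\Lambda(r)=\log\pi^0(e^{r\cdot\psi}),\quad g_r=r\cdot\psi-\Lambda(r),\quad \pi_r=e^{g_r}\pi^0,\quad m(r)=\pi_r(\psi).$$

The function $I(x)=\sup_r(r\cdot x-\Lambda(r))$ is convex, and is continuous on the convex hull of $\psi(\mathsf Z)$. The mismatched divergence for the linear class is $D^{\rm MM}(\mu\|\pi^0)=I(\mu(\psi))$. With $X_t=\sum_{i\le t}\psi(Z_i)$, the *universal detector* raises an alarm when

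$$U:=I(X_n/n)\ge\eta .$$

The following assumptions are used:

(A1) The covariance of $\psi$ under $\pi^0$ is positive definite.

(A2) $0<\eta<\sup_rD(\pi_r\|\pi^0)$.

(A3) $\psi$ takes values in $\mathbb Z^d$, and $\eta\ne-\log\pi^0(A)$ for every $A\subset\mathsf Z$.

Assumptions (A1) and (A2) are in force throughout, and (A3) only where stated. The set $\Theta=\{\theta:D(\pi_\theta\|\pi^0)=\eta\}$ is non-empty, and

$$\theta\cdot m(\theta)-\Lambda(\theta)=\eta,\qquad\theta\in\Theta .$$

The letters $c,C$ denote positive constants that depend only on $(\pi^0,\psi,\eta)$ and may change from line to line.

We use two facts from the method of types [13]. There are at most $(n+1)^N$ types of length $n$, and the probability of a type $\mu$ under $\pi^0$ lies between $(n+1)^{-N}e^{-nD(\mu\|\pi^0)}$ and $e^{-nD(\mu\|\pi^0)}$.

### B. Finite-state detectors

A *machine with $S$ states* has at most $S$ possible states $s_t$ at each time $0\le t\le n$. The initial state is fixed, and $s_{t+1}$ is drawn from a distribution that depends on $(t,s_t,Z_{t+1})$. The decision is a function of $s_n$. The rules may depend on $n$.

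Define $S^*(n,R)$ as the least $S$ for which some machine satisfies both of these conditions:

(a) Under every $\pi^1\in\mathcal P(\mathsf Z)$, its miss probability is at most that of the universal detector.

(b) Its false-alarm probability is at most $e^{-n\eta+R}$.

For integer features the universal detector is itself a machine with $O(n^d)$ states. It satisfies (b) with $R=O(\log n)$.

Condition (a) has a simple meaning, which does not change if a constant factor is allowed.

**Proposition 2.1:** A machine satisfies (a) if and only if it raises an alarm with probability one on every input with $U\ge\eta$. The same is true if (a) is relaxed by any finite factor independent of $\pi^1$.

*Proof:* Sufficiency is clear. For necessity, suppose that an input with sum $x$ and $I(x/n)\ge\eta$ is accepted with positive probability. The sums accepted by the universal detector form a finite set whose convex hull excludes $x$. Choose $r$ such that $r\cdot x$ exceeds $r\cdot x'$ for each such sum $x'$. Under $\pi_{\lambda r}$, the ratio of the two miss probabilities tends to infinity as $\lambda\to\infty$. ∎

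For comparison, consider a single linear detector, which raises an alarm when $\sum_tg_r(Z_t)\ge n\eta$. Round $g_r$ up to multiples of $R/n$. The resulting machine has $O(n^2/R)$ states, with a constant depending on $g_r$, and raises every alarm that the linear detector does. It satisfies (b) by Chernoff's bound.

### C. The tradeoff between memory and false alarms

The lower bound allows some slack in the threshold as well.

**Proposition 2.2:** Suppose that (A1) and (A2) hold, $n\ge2$, and $\log n\le R\le cn$. Suppose that a machine satisfies (b), and raises an alarm with probability one on every input with $U\ge\eta+R/n$. Then

$$S\ge c\,n\,(n/R)^{d-3/2}\big/\log^C(n/R).$$

**Proposition 2.3:** Suppose that (A1)–(A3) hold, $d\ge2$, $n\ge2$, and $C\log n\le R\le cn$. Then a deterministic machine satisfies (a) and (b) with

$$S\le C\,n\,(n/R)^{d-3/2}\log^C(n/R).$$

These two results, proved in Secs. III and IV, give (1). For $d=1$, increasing $R$ to $cn$ in Prop. 2.2 gives $S\ge cn$, so the running sum of an integer feature is optimal in order.

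If $\psi$ consists of the indicators of $N-1$ letters, then $U$ is Hoeffding's statistic. For $N\ge3$, $\eta$ as in (A2) and (A3), and $R=C\log n$, the number of states required is $n^{N-3/2}$ up to logarithms.

The tradeoff can also be stated in the asymptotic terms of [1]. Let $J^0$ and $J^1$ be the lower limits of $-\frac1n\log$ of the false-alarm and miss probabilities. By [1, Props. 2.2 and 3.1], the optimal miss exponent of linear detectors, which the universal detector attains, is

$$\beta^{\rm MM*}(\eta)=\inf\{D^{\rm MM}(\mu\|\pi^1):D^{\rm MM}(\mu\|\pi^0)\le\eta\}.$$

Here $D^{\rm MM}(\mu\|\pi^1)=\sup_r[r\cdot\mu(\psi)-\log\pi^1(e^{r\cdot\psi})]$. Call a sequence of machines *$\varepsilon$-optimal* if $J^0\ge\eta-\varepsilon$, and $J^1\ge\beta^{\rm MM*}(\eta)$ for every $\pi^1$ of full support with $D^{\rm MM}(\pi^1\|\pi^0)>\eta$.

**Proposition 2.4:** Suppose that (A1) and (A2) hold, and $d\ge2$.

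(i) For small $\varepsilon>0$, every $\varepsilon$-optimal sequence of deterministic machines satisfies
$$\liminf_{n\to\infty} S_n/n\ge c\,\varepsilon^{-(d-3/2)}/\log^C(1/\varepsilon).$$
Under (A3) this is attained up to a power of $\log(1/\varepsilon)$.

(ii) A $0$-optimal sequence of deterministic machines with $S_n$ states exists if and only if $S_n/n\to\infty$.

*Proof:* (i) We claim that for large $n$ the machine raises an alarm whenever $U\ge\eta+2\varepsilon$. Otherwise there is a subsequence of accepted inputs with $X_n/n\to x$, where $x$ lies outside the compact convex set $\mathcal K=\{I\le\eta\}$. Choose $r$ with $r\cdot x\ge1+\max_{x'\in\mathcal K}r\cdot x'$, and take $\pi^1=\pi_{\lambda r}$. For large $\lambda$ we have $m(\lambda r)\notin\mathcal K$, so this alternative is admissible.

The probability of the accepted input alone gives $J^1\le\Lambda(\lambda r)-\lambda r\cdot x+C$. On the other hand,

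$$\beta^{\rm MM*}(\eta)\ge\inf_{x'\in\mathcal K}\big[I(x')-\lambda r\cdot x'+\Lambda(\lambda r)\big]\ge\Lambda(\lambda r)-\lambda r\cdot x+\lambda .$$

This is a contradiction for large $\lambda$. Now apply Prop. 2.2 with $R=2\varepsilon n$. Attainment follows from Prop. 2.3 with $R=\varepsilon n$.

(ii) Necessity follows from (i). For sufficiency, cut the input into blocks of length at most $b$. Store the type of the current block, and the sum of $\lceil\ell D(\mu\|\pi^0)\rceil$ over completed blocks, where $\ell$ and $\mu$ are a block's length and type. This takes at most $Cn(b+1)^N$ states. Raise an alarm if the final sum is at least $n\eta$.

By convexity of divergence, this happens whenever $U\ge\eta$. By the method of types, the false-alarm probability is at most $\exp(-n\eta+C(n/b+1)\log b)$. Let $b\to\infty$ sufficiently slowly. ∎

## III. THE LOWER BOUND

Fix a machine as in Prop. 2.2, and let $W$ be the largest power of two with $W^2\le n/R$. Increasing $R$ weakens both hypotheses, so we may assume that

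$$R=n/W^2 .$$

By the choice of $c$, we may also assume that $W$ and $n$ exceed any given constant and that $W^2\le n/4$. Denote $\nu=\lfloor n/2\rfloor$.

The exponent in (1) comes from three factors. The state must distinguish about $W^{d-1}$ directions in $\Theta$. For each direction it must distinguish about $n/W^2$ levels of the log-likelihood ratio. For each direction and level it must follow a random walk, which takes about $W^d$ states. The product is $nW^{2d-3}$.

### A. Envelopes and a steered input

The gradient of $r\mapsto D(\pi_r\|\pi^0)$ is $\nabla^2\Lambda(r)r$, which has positive inner product with $r\neq0$. Hence $\Theta$ is a smooth hypersurface, transversal to rays from the origin. Fix a compact neighborhood $\Theta_0$ in $\Theta$ of one of its points.

For $\theta\in\Theta_0$ put $\theta_1=\theta$. Choose $\theta_2,\dots,\theta_d\in\Theta$ of the form $\theta_i=\theta+v_i/W+O(W^{-2})$, where the $v_i$ are an orthonormal basis of the tangent space at $\theta$. Transversality gives

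$$|x|\le CW\max_i|\theta_i\cdot x|,\qquad x\in\mathbb R^d.\tag{2}$$

Define the *envelope* $h_t(s,\theta)$ as the maximum of $\theta\cdot X_t$ over the inputs that lead to state $s$ at time $t$ with positive probability. Along a run of the machine, the *excess*

$$e_t(\theta)=h_t(s_t,\theta)-\theta\cdot X_t$$

is non-decreasing in $t$, since an input attaining the envelope at $s_t$ can be extended by $Z_{t+1}$ to reach $s_{t+1}$. Also $0\le e_t(\theta_i)\le Ct$.

We now construct a random input of length $\nu$. Draw a *label* $\omega=(\theta,u)$ uniformly from a finite set $\Omega\subset\Theta_0\times\mathbb R$, and denote

$$Y_t=h_t(s_t,\theta)-t\,\theta\cdot m(\theta)-u .$$

Given $\omega$, let $Z'_1,Z'_2,\dots$ be i.i.d. with law $\pi_\theta$. With probability $1-1/W$, independently at each step, set $Z_{t+1}=Z'_{t+1}$. Otherwise let $Z_{t+1}$ be a maximizer of $\theta\cdot\psi$ if $Y_t<0$, and a minimizer if $Y_t\ge0$.

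In this section $\mathsf P$ and $\mathsf E$ refer to this input. Let $q_t$ be the law of $Z_{t+1}$ given $(\omega,s_t)$, and $\bar q_t$ its law given $s_t$ alone. By construction,

$$|q_t(\psi)-m(\theta_i)|\le C/W,\qquad D(q_t\|\pi_{\theta_i})\le C/W^2.\tag{3}$$

The false-alarm constraint limits both the excess and the information about $\omega$ that the state fails to retain.

**Lemma 3.1:** For every $\Omega$ and each $i$,

$$\mathsf E[e_\nu(\theta_i)]+\sum_{t<\nu}\mathsf E[D(q_t\|\bar q_t)]\le CR .$$

*Proof:* Write $\vartheta=\theta_i$ and $n'=n-\nu$, and let $X'$ be the feature sum of $n'$ samples from $\pi^0$. For every real $v$,

$$\Pr\{\vartheta\cdot X'\ge n'\vartheta\cdot m(\vartheta)-v\}+e^{-n\eta}\ge\exp\big(-n'\eta+v-Cv^2/n-C\log n\big).\tag{4}$$

Indeed, for $|v|\le cn$ there is a type $\mu$ of length $n'$, within $C(|v|+1)/n$ of $\pi_\vartheta$, for which $\vartheta\cdot\mu(\psi)$ exceeds $\vartheta\cdot m(\vartheta)-v/n'$ by an amount in $[0,C/n]$. It satisfies

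$$D(\mu\|\pi^0)=\mu(g_\vartheta)+D(\mu\|\pi_\vartheta)\le\eta-v/n'+C/n+Cv^2/n^2,$$

which gives (4). For $|v|>cn$, the right side of (4) is below $e^{-n\eta}$ if $C$ is large.

Let $\alpha(s)$ be the probability of an alarm when the machine is continued from $s_\nu=s$ with samples from $\pi^0$. Write $e=e_\nu(\vartheta)$ and $w=\vartheta\cdot(X_\nu-\nu m(\vartheta))$. Some input reaching $s_\nu$ attains the envelope. Its continuation has $U\ge\eta+R/n$ whenever the event in (4) holds with some $v\le w+e-R$. The machine must then raise an alarm from $s_\nu$.

Apply (4) with $v=w+\kappa e-R$, where $\kappa\in(0,1)$ is a small constant. Since $e\le Cn$ and $\log n\le R\le n$, we obtain

$$\log\big(\alpha(s_\nu)+e^{-n\eta}\big)\ge-n'\eta+w+\tfrac12\kappa e-Cw^2/n-CR.\tag{5}$$

By (3), $w$ is a martingale with bounded increments plus a drift of size at most $Cn/W$. Hence $\mathsf E[w^2]\le CnR$.

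Let $Q_t$ and $P_t$ be the laws of $s_t$ under the steered input and under $\pi^0$. The variational formula for divergence and condition (b) give

$$\mathsf E\log\big(\alpha(s_\nu)+e^{-n\eta}\big)\le-n\eta+R+\log2+D(Q_\nu\|P_\nu).\tag{6}$$

By the chain rule and data processing,

$$D(Q_{t+1}\|P_{t+1})\le D(Q_t\|P_t)+\mathsf E[D(\bar q_t\|\pi^0)].$$

Moreover,

$$\mathsf E[D(\bar q_t\|\pi^0)]=\mathsf E\big[q_t(g_\vartheta)+D(q_t\|\pi_\vartheta)-D(q_t\|\bar q_t)\big].$$

Summing over $t$ and using (3),

$$D(Q_\nu\|P_\nu)\le\nu\eta+\mathsf E[w]+CR-\sum_{t<\nu}\mathsf E[D(q_t\|\bar q_t)].$$

Substitute this in (6) and compare with the mean of (5). The terms in $\eta$ and $\mathsf E[w]$ cancel, and the lemma follows. ∎

The next result shows that the state usually reveals the label. Let $\mathcal T=\{W^2,\dots,\nu-1\}$, so that $|\mathcal T|\ge n/5$. Both $\bar q_t$ and, for fixed $\omega$, $Y_t$ are functions of the state. For $K\ge1$ we may therefore define $A_t(\omega)$ as the set of reachable states at time $t$ for which

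$$|\bar q_t(\psi)-m(\theta)|<K/W\quad\text{and}\quad|Y_t|<KW .$$

**Lemma 3.2:** There are constants $K\ge1$ and $\delta>0$ such that, for every $\Omega\subset\Theta_0\times[0,\delta n/W]$,

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathsf P\{s_t\in A_t(\omega)\}\ge\frac34 .$$

*Proof:* In this proof $c$ and $C$ do not depend on $K$ or $\delta$. By Pinsker's inequality, (3) and Lemma 3.1, the time average of $\mathsf E|\bar q_t(\psi)-m(\theta)|^2$ is at most $C/W^2$. The first condition thus fails with average probability at most $C/K^2$.

For the second condition, note that

$$Y_{t+1}-Y_t=\theta\cdot\big(\psi(Z_{t+1})-m(\theta)\big)+e_{t+1}(\theta)-e_t(\theta).$$

The first term is bounded. Its conditional mean has magnitude at least $c/W$ and sign opposite to $Y_t$. The function $F(y)=(y^2+K^2W^2)^{1/2}$ satisfies $|F'|\le1$ and $F''\le1/(KW)$, so

$$\mathsf E[F(Y_{t+1})-F(Y_t)]\le-\frac cW\mathsf E|F'(Y_t)|+\frac C{KW}+\mathsf E[e_{t+1}(\theta)-e_t(\theta)].$$

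Sum over $t<\nu$, and use $F(Y_0)-\min F\le u\le\delta n/W$ together with Lemma 3.1. This gives

$$\frac1n\sum_{t<\nu}\mathsf E|F'(Y_t)|\le C\Big(\delta+\frac1K+\frac1W\Big).$$

Since $|F'(y)|\ge2^{-1/2}$ for $|y|\ge KW$, it suffices to take $K$ and $W$ large and $\delta$ small. ∎

### B. Confined random walks

A random walk in $\mathbb R^d$ that is corrected by $O(1/W)$ per step cannot be held on much fewer than $W^d$ points, however these points are arranged. To make this precise, define the scales

$$\ell_j=\max(1,\,W2^{1-2^j}),\qquad j\ge0,$$

and let $J$ be the first index with $\ell_J=1$. These are powers of two, with

$$\ell_0=W,\qquad J\le C\log\log W,\qquad \ell_j^2/\ell_{j+1}\le2W\quad(j<J).$$

**Lemma 3.3:** Let $Z'_t$ be i.i.d. with law $\pi_\theta$, $\theta\in\Theta_0$. Let $\xi_t=\xi_{t-1}+\psi(Z'_t)+\zeta_t$ be finitely valued random vectors, with $\xi_t$ independent of $(Z'_i)_{i>t}$. Then for $t\ge W^2$ and every finite non-empty $A\subset\mathbb R^d$,

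$$\Pr\{\xi_t\in A\}\,\log\frac{W^d}{|A|}\le C\sum_{j<J}(1+\gamma_j),\qquad\gamma_j=\frac1{\ell_{j+1}}\sum_{t-\ell_j^2<i\le t}E|\zeta_i| .$$

*Proof:* We use two standard facts about a random vector and its entropy $H$.

First, a vector $V\in\mathbb Z^d$ satisfies $H(V)\le E|V|+C$. This follows on comparing its law with the one proportional to $e^{-|v|}$.

Second, a sum of $\ell^2$ of the vectors $\psi(Z'_i)$ lies in any given unit cube with probability at most $C\ell^{-d}$. This is a consequence of Esseen's inequality [14], which bounds the probability by $C\int_{|\lambda|\le c}|\varphi(\lambda)|^{\ell^2}d\lambda$, where $\varphi$ is the characteristic function of one term. By (A1), $|\varphi(\lambda)|\le e^{-c|\lambda|^2}$ near the origin, uniformly over $\Theta_0$.

Write $[x]_\ell=\lfloor x/\ell\rfloor$, coordinate by coordinate. Fix $j<J$ and put $\ell=\ell_j$, $\rho=\ell_{j+1}$, $\xi'=\xi_{t-\ell^2}$. Let $V$ be the sum of the $\ell^2$ vectors $\psi(Z'_i)$ ending at time $t$. Since $[x]_\rho$ determines $[x]_\ell$, and conditioning reduces entropy,

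$$H\big([\xi_t]_\rho\mid[\xi_t]_\ell\big)\ge H\big([\xi_t]_\rho\mid\xi'\big)-H\big([\xi_t]_\ell\mid\xi'\big).$$

The second fact gives $H([\xi'+V]_\rho\mid\xi')\ge d\log(\ell/\rho)-C$. The two integer vectors

$$[\xi_t]_\rho-[\xi'+V]_\rho\quad\text{and}\quad[\xi_t]_\ell-[\xi'+\ell^2m(\theta)]_\ell$$

each have mean norm at most $C+\gamma_j$. The first fact then gives

$$H\big([\xi_t]_\rho\mid[\xi_t]_\ell\big)\ge d\log(\ell/\rho)-C(1+\gamma_j).$$

Summing over $j$,

$$H\big([\xi_t]_1\mid[\xi_t]_W\big)\ge d\log W-C\sum_{j<J}(1+\gamma_j).$$

On revealing whether $\xi_t\in A$, we see that the left side is at most

$$\log2+\Pr\{\xi_t\in A\}\log|A|+\Pr\{\xi_t\notin A\}\,d\log W .$$

The lemma follows on comparing these bounds. ∎

### C. Proof of Prop. 2.2

Take $K$ and $\delta$ from Lemma 3.2. Choose at least $cW^{d-1}$ points $\theta\in\Theta_0$ whose means $m(\theta)$ are at mutual distance at least $2K/W$. Let $u$ range over the multiples of $2KW$ in $[0,\delta n/W]$, and let $\Omega$ be the set of all pairs $(\theta,u)$. Then

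$$|\Omega|\ge c\,W^{d-1}\,n/W^2 ,$$

and for each $t$ the sets $A_t(\omega)$, $\omega\in\Omega$, are disjoint.

Given $\omega$, define $\xi_t\in\mathbb R^d$ by the equations

$$\theta_i\cdot\xi_t=h_t(s_t,\theta_i),\qquad1\le i\le d .$$

This is a function of $s_t$, and $\theta_i\cdot(\xi_t-X_t)=e_t(\theta_i)$. By (2), the vector $\zeta_t=\xi_t-\xi_{t-1}-\psi(Z'_t)$ satisfies

$$|\zeta_t|\le C\,\mathbb I\{Z_t\ne Z'_t\}+CW\sum_i\big(e_t(\theta_i)-e_{t-1}(\theta_i)\big).$$

Lemma 3.1 therefore gives

$$\sum_{t\le\nu}\mathsf E|\zeta_t|\le Cn/W+CWR\le Cn/W .$$

Apply Lemma 3.3 conditionally on $\omega$, taking for $A$ the set of values of $\xi_t$ on $A_t(\omega)$. Then let $t$ be uniform on $\mathcal T$. The mean of each $\gamma_j$ is at most $C\ell_j^2/(W\ell_{j+1})\le C$, so that

$$\mathsf E\Big[\mathbb I\{s_t\in A_t(\omega)\}\log_+\frac{W^d}{|A_t(\omega)|}\Big]\le C\log\log W .$$

By disjointness, $\mathsf E|A_t(\omega)|\le S/|\Omega|$. Markov's inequality and Lemma 3.2 show that, with probability at least $1/2$, both $s_t\in A_t(\omega)$ and $|A_t(\omega)|\le4S/|\Omega|$ hold. Consequently,

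$$S\ge\frac{W^d|\Omega|}{4\log^CW}\ge\frac{c\,n\,W^{2d-3}}{\log^CW},$$

which is the required bound. ∎

## IV. A MATCHING DETECTOR

Assume (A1)–(A3). We construct a machine that raises an alarm whenever $U>\eta$. All constants are uniform for thresholds in a small interval about $\eta$. The construction may therefore be applied with $\eta-1/n$ in place of $\eta$, which covers the case $U=\eta$ and increases $R$ by one.

The machine keeps the exact feature sum of a buffer of letters, and a coarse counter. Pieces are removed from the buffer and their scores are added to the counter. Each piece is chosen so that rounding the counter costs very little. The buffer is shortened when the input is unlikely enough under $\pi^0$ to pay for the loss of precision.

### A. Scores and slack

A *count vector* $k:\mathsf Z\to\mathbb Z_+$ has size $T=\sum_zk(z)$ and type $\bar k=k/T$. We write $k(f)=\sum_zk(z)f(z)$, and define

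$$G(k)=TD(\bar k\|\pi^0)-T\eta,\qquad L(k)=\sup_{\theta\in\Theta}k(g_\theta)-T\eta .$$

Their difference is the *slack*,

$$\sigma(k)=G(k)-L(k)=T\inf_{\theta\in\Theta}D(\bar k\|\pi_\theta).$$

All three are zero when $k=0$. Both $G$ and $L$ are subadditive, and $-CT\le L\le G\le CT$. The *score* $L$ depends on $k$ only through $y=k(\psi)$ and $T$, and is also written $L(y,T)$.

**Lemma 4.1:** The following hold.

(i) If $U>\eta$, then $L(X_n,n)>0$.

(ii) $\sigma(k)\ge\lambda L(k)-CT\lambda^2$ for $|\lambda|\le1/2$.

(iii) $\sigma(k)\ge c\,\mathrm{dist}(k(\psi),T\,m(\Theta))^2/T$.

(iv) For each $\theta\in\Theta$ there are letters $z^+,z^-$ with $\pi_\theta(z^\pm)\ge c$ and $g_\theta(z^+)-g_\theta(z^-)\ge c$.

*Proof:* (i) The open segment from $m(0)$ to $X_n/n$ contains a point at which $I=\eta$. This point is interior to the convex hull of $\psi(\mathsf Z)$, so it equals $m(\theta)$ for some $\theta\in\Theta$. The affine function $x\mapsto\theta\cdot x-\Lambda(\theta)$ is at most zero at $m(0)$ and equals $\eta$ at $m(\theta)$. It thus exceeds $\eta$ at $X_n/n$.

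(ii) Put $\chi(\lambda)=\pi^0(e^{(1+\lambda)g_\theta})$, so that $\chi(0)=1$ and $\chi'(0)=\eta$. Since $g_\theta\le C$, we have $\chi''\le C$ for $|\lambda|\le1/2$, uniformly over $\Theta$. Hence

$$G(k)+T\eta\ge k(g_{(1+\lambda)\theta})=(1+\lambda)k(g_\theta)-T\log\chi(\lambda)\ge(1+\lambda)k(g_\theta)-T(\lambda\eta+C\lambda^2).$$

Take the supremum over $\theta$.

(iii) This follows from Pinsker's inequality.

(iv) Otherwise the distributions $\pi_\theta$, $\theta\in\Theta$, would have a limit point $\mu$ with $\mu/\pi^0$ constant on its support $A$. Then $\eta=D(\mu\|\pi^0)=-\log\pi^0(A)$, contrary to (A3). ∎

The next lemma is what permits a coarse counter.

**Lemma 4.2:** Let $k$ have size $T$, let $\tau\in[T/3,47T/48]$ be an integer, and let $1\le\rho\le\sqrt T$ and $a\in\mathbb R$. There are a count vector $p\le k$ of size $\tau$ and a number $a'\in\rho\mathbb Z$ such that

$$|p(z)-\tau\bar k(z)|^2\le Ck(z),\quad z\in\mathsf Z,\tag{7}$$

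$$0\le a'-a-L(p)\le C+\tfrac12\sigma(p),\tag{8}$$

$$G(p)+G(k-p)\le G(k)+C.\tag{9}$$

*Proof:* Inequality (9) follows from (7). Indeed, $G(p)+G(k-p)-G(k)$ equals

$$\tau D(\bar p\|\bar k)+(T-\tau)D(\overline{k-p}\,\|\bar k),$$

and each divergence is at most the corresponding $\chi^2$ divergence.

Round each $\tau\bar k(z)$ to an adjacent integer, keeping the total equal to $\tau$. This gives $p_0\le k$ satisfying (7). Let $a'$ be the least multiple of $\rho$ with $a'\ge a+L(p_0)$. If $T$ is below a large constant, or if $\sigma(p_0)\ge2\rho$, then $p=p_0$ satisfies (8).

Otherwise choose $\theta\in\Theta$ with $p_0(g_\theta)-\tau\eta\ge L(p_0)-1$. Then $\tau D(\bar p_0\|\pi_\theta)\le2\rho+1\le3\sqrt T$, so $\bar p_0$ and $\bar k$ are within $CT^{-1/4}$ of $\pi_\theta$. Take $z^\pm$ from Lemma 4.1(iv). Both $p_0$ and $k-p_0$ contain at least $cT$ copies of each of these letters.

Let $p_j$ be obtained from $p_0$ by replacing $j$ copies of $z^-$ with $z^+$. For $j\le C\sqrt T$ we have $0\le p_j\le k$ and $p_j(z^-)\ge cT$, and (7) holds. Since $L(p_j)\ge L(p_0)-1+cj$, the value $a+L(p_j)$ exceeds $a'$ for some $j$ in this range.

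Each replacement increases $L$ by at most $C$. To see this, let $\theta'$ attain the supremum defining $L(p_{j+1})$ to within one. Then $p_{j+1}(g_{\theta'})\ge-CT$. Together with $g_{\theta'}\le C$ and $p_{j+1}(z^-)\ge cT$, this implies $g_{\theta'}(z^-)\ge-C$. Hence

$$L(p_{j+1})\le L(p_j)+1+g_{\theta'}(z^+)-g_{\theta'}(z^-)\le L(p_j)+C .$$

Now take $p=p_j$, where $j+1$ is the first index with $a+L(p_{j+1})>a'$. ∎

### B. The machine

Fix a power of two $B$ with $4\le B\le n$, and let $K=C_0\log^2B$, where $C_0$ is a large constant. The state at time $t$ is $(b,T,y,a)$, initially $(B,0,0,0)$. Its components are as follows:

- The *scale* $b\le B$ is a power of two.
- The *buffer* has size $T$ and feature sum $y$, and $b$ divides $t-T$.
- The *counter* $a$ lies in $\sqrt b\,\mathbb Z$.

Let $k(y,T)$ minimize $G$ among count vectors with sum $y$ and size $T$, and write $G(y,T)$ for the minimum.

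On reading $z$, the machine adds $\psi(z)$ to $y$ and one to $T$. It then makes *removals* as long as any of the following conditions holds, each time acting on the first that applies:

(C1) $\mathrm{dist}(y,T\,m(\Theta))>K\sqrt b$.

(C2) $b\ge2$ and $|a|>Kn/\sqrt b$.

(C3) $T=6b$.

Under (C1) or (C2) with $\min(T,b)<4$, the whole buffer is removed. The piece is $p=k(y,T)$, and the new state is $(1,0,0,\lceil a+L(p)\rceil)$.

In all other cases a new scale $b'$ is chosen. Under (C1) or (C2), it is the largest power of two not exceeding $\min(T,b)/4$. Under (C3), it is $\min(2b,B)$. Let $T'\in[b',2b')$ be the integer for which $b'$ divides $t-T'$. Apply Lemma 4.2 with

$$k=k(y,T),\qquad\tau=T-T',\qquad\rho=\sqrt{b'},$$

and move to the state $(b',T',y-p(\psi),a')$.

We always have $T\le6b$. Hence $T/48\le T'\le T/2$ under (C1) or (C2), and $T/6\le T'\le2T/3$ under (C3), so the lemma applies. Each removal takes at least one letter, and the loop terminates.

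At time $n$ the machine raises an alarm if $a+L(y,T)\ge0$.

### C. Proof of Prop. 2.3

*1) Detection:* The counter is at least the sum of the scores of the removed pieces. By subadditivity,

$$L(X_t,t)\le a+L(y,T).\tag{10}$$

By Lemma 4.1(i), the machine raises an alarm whenever $U>\eta$.

*2) False alarms:* Let $M$ be the number of removals, and $\bar\sigma$ the total slack of the removed pieces. The removal times cut the input into $j\le M+1$ segments, each of length at most $6B$. Let $V$ be the sum over these segments of $\ell D(\mu\|\pi^0)$, where $\ell$ and $\mu$ are the length and type of the segment.

Reading a segment increases $G(y,T)$ by at most $\ell D(\mu\|\pi^0)-\ell\eta$. By (8) and (9), a removal increases $a+G(y,T)$ by at most $C-\sigma(p)/2$. This is also true when the whole buffer is removed. Thus, at every time $t$,

$$a+G(y,T)\le V-t\eta+CM-\bar\sigma/2 .\tag{11}$$

We next show that the slack pays for most removals. Until the choice of $B$ below, $c$ and $C$ do not depend on $C_0$. Let $M_1$ and $M_2$ count the removals under (C1) and (C2).

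A removal under (C3) at scale $b$ comes at least $4b$ letters after the previous removal or the start. At most $n/(4B)$ of them therefore occur at scale $B$. Each of the others doubles the scale, which begins at $B$. Hence

$$M\le n/(4B)+(1+\log_2B)(M_1+M_2).\tag{12}$$

A piece removed under (C1) has size $\tau\ge T/2$. By (7),

$$\mathrm{dist}(p(\psi),\tau\,m(\Theta))\ge(K/2-C)\sqrt b .$$

For large $C_0$, Lemma 4.1(iii) gives $\sigma(p)\ge K$. Thus $\bar\sigma\ge KM_1$.

If $M_2>0$, let $b_*$ be the smallest scale at which a removal under (C2) occurs. Sum Lemma 4.1(ii), with $\lambda=\pm1/(2\sqrt{b_*})$, over the pieces removed before that moment. With (8), this gives

$$Kn/\sqrt{b_*}<|a|\le3\sqrt{b_*}\,\bar\sigma+Cn/\sqrt{b_*}+CM .$$

It follows that $3\bar\sigma+CM\ge(K-C)n/b_*$.

We also have $M_2\le2n/b_*$. To see this, consider the quantity $\max(0,1+\log_2(b/b_*))$. It starts at a value at most $B/b_*\le n/b_*$, and falls by at least one at each removal under (C2). It rises only under (C3), by one, after at least $2b_*$ letters have been read since the previous removal.

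Together these bounds give $K(M_1+M_2)\le C(\bar\sigma+M)$. Substituting in (12), we obtain for large $C_0$

$$M\le\frac n{2B}+\frac{C\bar\sigma}{C_0\log B}.\tag{13}$$

There are at most $(6B)^j$ ways to cut the input into $j$ segments of length at most $6B$. For each fixed way, the method of types bounds the mean of $e^V$ under $\pi^0$ by $(6B+1)^{Nj}$. Summing over all of them shows that, for a suitable constant $C_1$,

$$\mathsf E_{\pi^0}\big[\exp(V-C_1j\log B)\big]\le1 .$$

On an alarm the left side of (11) is non-negative. By (13), for large $C_0$,

$$V-C_1j\log B\ge n\eta+\bar\sigma/2-C(M+1)\log B\ge n\eta-C(n/B)\log B .$$

By Markov's inequality, the false-alarm probability is at most $\exp(-n\eta+C(n/B)\log B)$.

Let $B$ be the least power of two above $C'(n/R)\log(n/R)$, with $C'$ a large constant. Then $C(n/B)\log B\le R-1$. We also have $B\le n$, provided that $R\ge2C'\log n$. This proves (b).

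*3) Number of states:* A stored state satisfies none of (C1)–(C3). Fix $t$ and $b$. There are at most six values of $T$.

For $b\ge2$ the counter has at most $CKn/b$ values. The same holds for $b=1$, since (10), (11) and $M\le n$ give $|a|\le Cn$.

The set $m(\Theta)$ lies on the boundary of the compact convex set $\{I\le\eta\}$. Hence $y$ is a lattice point within $w=K\sqrt b$ of the boundary of a convex set of diameter at most $Cb$. A volume bound shows that the number of such points is at most

$$Cw(b+w)^{d-1}\le CK^db^{d-1/2}.$$

Summing over the powers of two $b\le B$, and using $d\ge2$, we obtain

$$S\le CK^{d+1}\,n\,B^{d-3/2}.$$

The choices of $K$ and $B$ give the bound in Prop. 2.3. ∎

## V. CONCLUSIONS

Under (A1)–(A3) with $d\ge2$, the memory needed to match the universal SSVM detector is given by (1). It runs from $n^{d-1/2}$ states, when the false-alarm probability may exceed $e^{-n\eta}$ by a large enough polynomial factor, down to order $n$, when a fixed loss in the exponent is accepted. The first of these estimates holds up to logarithmic factors.

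Several questions remain open:

(i) The lower bound uses the requirement that every alternative be matched, including those near the boundary of the simplex. If the alternatives are confined to a compact subset of the exponential family, the power of $n/R$ may be smaller.

(ii) Prop. 2.2 applies to real-valued features, but Prop. 2.3 does not. We do not know the exact tradeoff for non-lattice features or for continuous observation spaces.

(iii) We have not determined the power of the logarithm in (1), or the dependence of the constants on $d$.
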